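**Full-Sample Inference from Repeated Half-Splits Without Selection Consistency**

Claude

*Autonomous unpublished manuscript*

**Summary.** A model is selected on a random half of an i.i.d. sample, a scalar parameter is estimated on the other half, and this is repeated $B$ times. Suppose that, given the training half, the held-out estimator is centered and asymptotically linear, with a bounded standardized third moment. We prove that the range of the $B$ estimates has asymptotic coverage at least $1-2/(B+1)$, however unstable the selection rule is. The bound is sharp, and 39 splits give a 95% interval with no standard error. A percentile version keeps its nominal asymptotic level for every such rule. It coincides asymptotically with the full-sample oracle interval when the probability of wrong selection vanishes faster than a chosen tolerance. The results apply to the Cox model of any dimension, under boundedness and eigenvalue conditions, when the selected model contains the true one and has $o(\sqrt n)$ variables with probability tending to one. In the same setting, no constant multiple of the median cross-fitted Wald p-value is valid for all selection rules and levels.

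**Keywords:** Cox model; Cross-fitting; Invariance principle; Post-selection inference; Sample splitting

## 1 Introduction

Sample splitting is a general way to make inference after model selection. One half of the data chooses a model, the other half estimates the parameter of interest, and the selection mechanism never has to be analyzed (Wasserman and Roeder, 2009). The price is an interval that is $\sqrt2$ times too long and depends on the split. Aggregating many splits through twice the median p-value (Meinshausen et al., 2009) removes the second defect and worsens the first.

Zhang, Huang and Sun (2022) sought to remove both defects in the high-dimensional Cox model. They exchange the roles of the two halves, average the two estimators, attach a full-sample standard error, and combine the resulting tests over many splits. Their proof treats the two estimators as independent, and obtains this from consistency of the selected model. Under that assumption, however, splitting is unnecessary. The question left open is whether repeated half-splits can deliver full-sample precision and remain valid when selection is not consistent.

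The same question arises for cross-fitting in general (Chernozhukov et al., 2018). When the fitted object does not settle down, the folds are correlated (Berman et al., 2026). Existing limit theorems therefore restrict the learner, through stability (Bayle et al., 2020), locality (Fava, 2026), or convergence of the joint law of the split statistics (Guo and Shah, 2025). Online one-step estimators (Luedtke and van der Laan, 2016; Shi et al., 2021) avoid such restrictions by a different design. They retrain along an ordering of the data and depend on that ordering. For efficiency, they also need the learner to work on a vanishing fraction of the sample.

In this paper, we show that the spread of the held-out estimates across splits gives a valid interval by itself. There are three main findings. First, the asymptotic probability that $B$ held-out estimates all exceed the true value is at most $1/(B+1)$. This holds for every learner for which a single split has the usual linear expansion. Second, a percentile interval keeps its nominal asymptotic level under any such selection rule, and has the oracle length when selection is consistent at a prescribed, arbitrarily slow, rate. Third, the median and majority rules for cross-fitted Wald tests can exceed their level by an arbitrarily large factor.

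The closest earlier idea is the typical value theorem of Hartigan (1969), in which subsample means of symmetric observations give exact intervals. It involves no learning. The HulC of Kuchibhotla et al. (2024) also reports a range of estimates, but these come from disjoint batches. Under symmetry, we accommodate learning by a pairwise comparison argument of the kind used by Barber et al. (2021) and Guan (2024). Our main task is to remove symmetry while the learner remains an arbitrary function of the training data. For this we adapt the invariance principle of Mossel et al. (2010), after a reduction to finite alphabets that resembles the supersample of Steinke and Zakynthinou (2020).

Section 2 describes the model and the intervals. Section 3 states the results, and Section 4 compares limiting lengths. Section 5 contains concluding remarks. Proofs are given in the Appendix.

## 2 Model and method

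### 2.1 Model

Let $O=(O_1,\dots,O_n)$ be i.i.d. from a law $P$, and let $\beta_0\in\mathbb R$ be the parameter of interest. All objects may depend on $n$, except for a constant $K$.

A *split* is a random training set $I\subset\{1,\dots,n\}$, independent of $O$. It is either uniform among the sets of size $\lceil n/2\rceil$ or formed by independent fair coins. Each split may carry an independent random seed, which we regard as part of $I$. A learner is applied to $(I,O_I)$, and an estimator $\hat\beta_I$ is then computed using the held-out observations. We assume the following.

(A.1) The training data $(I,O_I)$ determine a number $\sigma_I>0$ and a function $\psi_I$ with $\int\psi_I\,dP=0$, $\int\psi_I^2\,dP=1$ and $\int|\psi_I|^3dP\le K$.

(A.2) For some $r_I=o_P(1)$,
$$
\hat\beta_I-\beta_0=\sigma_I\sqrt{2/n}\,(T_I+r_I),\qquad T_I=\sqrt{2/n}\sum_{i\notin I}\psi_I(O_i).
$$

These are the usual conditions for asymptotic normality after one split. Neither $\sigma_I$ nor $\psi_I$ has to be known, and their dependence on the training data is only required to be measurable.

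Our leading example is the Cox model. Here $O_i$ consists of a right-censored failure time on $[0,\tau]$ and baseline covariates $V_i=(X_i,Z_i^{\mathrm T})^{\mathrm T}\in\mathbb R^p$. With counting process $N_i$ and at-risk indicator $Y_i$,
$$
M_i(t)=N_i(t)-\int_0^tY_i(u)\exp(\theta_0^{\mathrm T}V_i)\,d\Lambda_0(u)
$$
is a martingale, where $\theta_0=(\beta_0,\eta_0^{\mathrm T})^{\mathrm T}$. Let $S_0=\{1\}\cup\{j:\theta_{0j}\ne0\}$, and define
$$
\bar v(t)=\frac{E\{VY(t)e^{\theta_0^{\mathrm T}V}\}}{E\{Y(t)e^{\theta_0^{\mathrm T}V}\}},\qquad
\xi=\int_0^\tau\{V-\bar v(t)\}\,dM(t),\qquad \Sigma_S=E(\xi_S\xi_S^{\mathrm T}).
$$
The learner selects a set of variables $S_I$ containing the index 1. Then $\hat\beta_I$ is the coefficient of $X$ in the maximum partial likelihood fit of the model $S_I$ to the held-out data. It is defined arbitrarily if that fit does not exist.

### 2.2 Half-split intervals

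*Stage 1.* Draw independent splits $I_1,\dots,I_B$ and compute $\hat\beta_{I_1},\dots,\hat\beta_{I_B}$.

*Stage 2.* Sort the estimates as $\hat\beta_{(1)}\le\dots\le\hat\beta_{(B)}$. For an integer $1\le k\le(B+1)/2$, report
$$
[\hat\beta_{(k)},\ \hat\beta_{(B+1-k)}].
$$

For a confidence level $1-\alpha\in(0,1)$ we consider three choices.

- $\mathrm{CI}^1$: $k=1$, with a fixed $B\ge2/\alpha-1$.
- $\mathrm{CI}^2$: $k=\lceil\alpha B/4\rceil$, with $B\to\infty$.
- $\mathrm{CI}^3$: choose $B\to\infty$ and a positive tolerance $\epsilon_n\to0$. Take $k=\lceil\alpha B/2\rceil$ if one model is selected in at least $(1-\epsilon_n)B$ splits, and $k=\lceil\alpha B/4\rceil$ otherwise.

A null value of $\beta_0$ is rejected when it lies outside the interval. The analysis rests on the proportion of splits whose estimate does not exceed the truth,
$$
\pi=\pi(O)=P(\hat\beta_I\le\beta_0\mid O).
$$

## 3 Theoretical results

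We state the bounds for the lower endpoint. Changing the signs of $\hat\beta_I$ and $\beta_0$ gives the same bounds for the upper endpoint.

### 3.1 A non-asymptotic inequality

The mechanism is easiest to see under symmetry.

**Theorem 1.** *Let the splits be formed by fair coins. Suppose that there is an involution $g$ preserving $P$ such that applying $g$ to all held-out observations changes the sign of $\hat\beta_I-\beta_0$. Then, for every $n$ and every measurable $f=f(O)\in[0,1]$,*
$$
E(f\pi)\ge\tfrac12(Ef)^2.\tag{3.1}
$$
*Consequently $P(\hat\beta_{(k)}>\beta_0)\le(2k-1)/(B+1)$.*

Conditions (A.1) and (A.2) are not needed here, and $g$ may depend on unknown parameters. In a linear model with symmetric errors, $g$ would reverse the sign of the error. Martingale residuals in the Cox model are skewed, so a different argument is needed there.

### 3.2 Asymptotic validity and efficiency

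Our main theorem says that (3.1) survives without symmetry.

**Theorem 2.** *Under (A.1) and (A.2),*
$$
\inf_f\left\{E(f\pi)-\tfrac12(Ef)^2\right\}\to0,
$$
*where the infimum is over all measurable $f=f(O)\in[0,1]$. Consequently, for fixed $B$ and $k$,*
$$
\limsup_{n\to\infty}P(\hat\beta_{(k)}>\beta_0)\le\frac{2k-1}{B+1}.\tag{3.2}
$$
*If $B\to\infty$ and $k/B\to\gamma$, the same upper limit is at most $2\gamma$. In particular, $\mathrm{CI}^1$ and $\mathrm{CI}^2$ have asymptotic coverage at least $1-\alpha$.*

For example, if 19 random half-splits all give a positive estimate, then $\beta_0\le0$ can be rejected at asymptotic level 5%.

The next result describes a learner that does settle down. Let $\Phi$ be the standard normal distribution function, and let $c_\gamma=\Phi^{-1}(1-\gamma)$.

**Theorem 3.** *Assume (A.1) and (A.2). Suppose that $P\{(\psi_I,\sigma_I)=(\psi_0,\sigma_0)\}\to1$ for a nonrandom pair $(\psi_0,\sigma_0)$, and let $z=n^{-1/2}\sum_{i=1}^n\psi_0(O_i)$.*

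*(i) For fixed $B$, the vector $\{\sqrt n(\hat\beta_{I_b}-\beta_0)/\sigma_0\}_{b\le B}$ converges in law to $(G_0+G_b)_{b\le B}$, where $G_0,\dots,G_B$ are independent standard normal. Hence $P(\hat\beta_{(k)}>\beta_0)\to k/(B+1)$.*

*(ii) If $B\to\infty$ and $k/B\to\gamma\in(0,1/2)$, the endpoints of the interval are*
$$
\beta_0+\sigma_0n^{-1/2}(z\pm c_\gamma)+o_P(n^{-1/2}).
$$

Thus (3.2) is sharp for $k=1$. Part (ii) is the Wald interval from all $n$ observations, although each estimate uses only half of them.

For large $B$, the worst-case bound $2\gamma$ is twice the error probability $\gamma$ of a stable learner. The interval $\mathrm{CI}^3$ uses the observed agreement between splits to choose between the two calibrations. This preliminary look at the data costs nothing asymptotically.

**Theorem 4.** *Assume (A.1) and (A.2). Suppose that the learner outputs a model $S_I$ from a finite collection, and that $(\psi_I,\sigma_I)=(\psi_{S_I},\sigma_{S_I})$ depends only on that model.*

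*(i) For every such learner, $\mathrm{CI}^3$ has asymptotic coverage at least $1-\alpha$.*

*(ii) If $P(S_I\ne S_0)=o(\epsilon_n)$ for a nonrandom $S_0$, its endpoints are those of Theorem 3(ii) with $\gamma=\alpha/2$.*

### 3.3 The Cox model

We use the following conditions.

(C.1) $\Lambda_0$ is continuous, $\Lambda_0(\tau)\le K$ and $P\{Y(\tau)=1\}\ge1/K$.

(C.2) $\|V\|_\infty\le K$ and $|\theta_0^{\mathrm T}V|\le K$.

(C.3) For every $S\supset S_0$ with $|S|\le m$, the smallest eigenvalue of $\Sigma_S$ is at least $1/K$, and $E(u^{\mathrm T}V_S)^4\le K$ for all unit vectors $u$.

(C.4) $m=o(\sqrt n)$ and $P(S_I\supset S_0,\ |S_I|\le m)\to1$.

Condition (C.4) is the screening property. It allows superfluous variables to be added in any manner, even with the aim of producing a significant result. There is no condition on $p$, and the inverse information matrix need not be sparse.

**Theorem 5.** *Under (C.1)–(C.4), the intervals $\mathrm{CI}^1$, $\mathrm{CI}^2$ and $\mathrm{CI}^3$ have asymptotic coverage at least $1-\alpha$ and length $O_P(n^{-1/2})$. If also $P(S_I\ne S_0)=o(\epsilon_n)$, the endpoints of $\mathrm{CI}^3$ are*
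$$
\hat\beta^{\rm or}\pm c_{\alpha/2}\{(\Sigma_{S_0}^{-1})_{11}/n\}^{1/2}+o_P(n^{-1/2}),
$$
*where $\hat\beta^{\rm or}$ is the full-sample maximum partial likelihood estimator in the model $S_0$.*

For comparison, consider the cross-fitted Wald statistic
$$
T_I^w=\frac{\sqrt n\,(\hat\beta_I+\hat\beta_{I^c})/2}{\{(\hat\sigma_I^2+\hat\sigma_{I^c}^2)/2\}^{1/2}},
$$
where $\hat\sigma_I^2$ consistently estimates $(\Sigma_{S_I}^{-1})_{11}$. The median and majority rules of Zhang, Huang and Sun (2022) both reject $\beta_0=0$ whenever $|T_{I_b}^w|>c_{\alpha/2}$ for more than half of the splits. Let $R_n(\alpha)$ be the probability of this event.

**Proposition 1.** *For every integer $L\ge2$, there are a Cox model with $\beta_0=0$ and a selection rule satisfying (C.1)–(C.4) such that, for any sequence $B=B_n$,*
$$
\liminf_{\alpha\downarrow0}\ \liminf_{n\to\infty}\ R_n(\alpha)/\alpha\ge L.
$$

The rule in this example is not their weighted lasso, and it is not selection consistent. The example shows that splitting alone does not protect these tests.

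## 4 Numerical comparison

Table 1 compares 95% intervals under the assumption of Theorem 4(ii). The entries are evaluated from the limits in Theorem 3; they are not simulation results. The median interval with doubling takes the medians of the endpoints of the 97.5% single-split Wald intervals.

Table 1. Mean of the limiting length, relative to the oracle Wald interval.

| Method | Formula | Value |
|---|---|---|
| Median interval with doubling | $\sqrt2\,c_{0.0125}/c_{0.025}$ | 1.62 |
| Single split | $\sqrt2$ | 1.41 |
| $\mathrm{CI}^2$ | $c_{0.0125}/c_{0.025}$ | 1.14 |
| $\mathrm{CI}^1$, $B=39$ | $E\max_{1\le b\le39}G_b/c_{0.025}$ | 1.10 |
| $\mathrm{CI}^3$ | $1$ | 1.00 |

## 5 Concluding remarks

When a single split yields a centered, asymptotically linear estimator, the order statistics of repeated half-splits yield valid intervals, with no stability condition on the learner. The fraction one half matters. With training fraction $t$ and a fixed model, the standard deviation across splits is asymptotically $\{t/(1-t)\}^{1/2}$ full-sample standard errors.

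The results have two limitations. They do not remove bias from omitted variables, which is why (C.4) is needed. Also, the proof of Theorem 2 gives no practically useful convergence rate, so it does not cover levels that shrink with $n$ at a prescribed rate. We have not determined the best constant in (3.2) for $k>1$, or the worst-case size of the mean p-value rule of Zhang, Huang and Sun (2022).

## 6 Appendix

The first lemma uses the convex-order reasoning familiar from posterior predictive p-values (Meng, 1994).

**Lemma 1.** *Suppose that $\delta\ge0$ and $E(f\pi)\ge(Ef)^2/2-\delta$ for all $f(O)\in[0,1]$. Then*
$$
P(\pi\le t)\le2t+\sqrt{2\delta},\qquad P(\hat\beta_{(k)}>\beta_0)\le\frac{2k-1}{B+1}+B\delta.
$$

*Proof.* Take $f=1\{\pi\le t\}$ and $a=Ef$. Then
$$
0\le E(t-\pi)_+\le ta-a^2/2+\delta\le t^2/2+\delta.\tag{6.1}
$$
The inequality $0\le ta-a^2/2+\delta$ gives the first claim.

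Given $O$, the number $N_B$ of estimates not exceeding $\beta_0$ is $\mathrm{Bin}(B,\pi)$. Moreover,
$$
1\{\hat\beta_{(k)}>\beta_0\}=1\{N_B\le k-1\}\le(2k-1-N_B)_+/k.
$$
The polynomial $\varphi(u)=E\{2k-1-\mathrm{Bin}(B,u)\}_+/k$ is convex and nonincreasing on $[0,1]$, with $\varphi(1)=0$ and $|\varphi'(0)|\le B$. It is therefore a mixture of the functions $(t-u)_+$, $0\le t\le1$, with total mass at most $B$. Since $t^2/2=\int_0^1(t-u)_+du$, (6.1) gives $E\varphi(\pi)\le\int_0^1\varphi+B\delta$. A binomial variable with a uniform success probability is uniform on $\{0,\dots,B\}$, so $\int_0^1\varphi=(2k-1)/(B+1)$. $\square$

**Proof of Theorem 1.** Let $s,s'$ be independent and uniform on $\{0,1\}^n$, independent of $O$. Obtain $O^s$ from $O$ by applying $g$ wherever $s_i=1$, and put $I=\{i:s_i=s_i'\}$. Both $(O^s,I)$ and $(O^{s'},I)$ have the law of $(O,I)$.

The two samples agree on $I$ and differ by $g$ off $I$. With a common seed, their estimation errors are therefore $\Delta$ and $-\Delta$, and at least one is nonpositive. By exchangeability,
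$$
E\{f(O^s)f(O^{s'})\}\le2E[f(O^s)f(O^{s'})1\{\Delta\le0\}]\le2E(f\pi).
$$
The two samples are i.i.d. given $O$, so the left side is at least $(Ef)^2$. Lemma 1 completes the proof. $\square$

### 6.1 Reduction to a finite product space

Write $[q]=\{1,\dots,q\}$. A square-integrable function of independent coordinates has the orthogonal Hoeffding decomposition $f=\sum_Af_A$. The term $f_A$ depends only on the coordinates in $A$ and has mean zero in each of them. The degree of $f$ is the largest $|A|$ with $f_A\neq0$. Define
$$
U_\rho f=\sum_A\rho^{|A|}f_A,\qquad \iota_i(f)=\sum_{A\ni i}2^{-|A|}\|f_A\|_2^2.
$$
Then $U_\rho f(x)=E\{f(x^\rho)\mid x\}$, where $x^\rho$ independently keeps each coordinate of $x$ with probability $\rho$ and resamples it otherwise.

We use two published facts about the uniform measure on $[q]^N$.

(F.1) If $F$ has degree at most $d$, then $\|F\|_3\le(2q)^{d/2}\|F\|_2$ (O'Donnell, 2014, Theorem 10.21).

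(F.2) For each $\rho\in(0,1)$ there is a finite $\kappa$, not depending on $q$ or $N$, such that $P(x\in C_1,\ x^\rho\in C_2)\ge\delta^\kappa$ whenever both sets have measure at least $\delta$ (Mossel et al., 2013).

Generate the sample as follows. Draw an array $\mathcal O=\{O_i^{(l)}:i\le n,\ l\le q\}$ of i.i.d. variables from $P$. Independently draw $x$ uniformly from $[q]^n$, and set $O_i=O_i^{(x_i)}$. Splits are independent of $(\mathcal O,x)$. The next lemma is a version of the regularity lemma for noisy influences; see Jones (2016).

**Lemma 2.** *For each $n$, let two $[0,1]$-valued functions of $O$ be given. One can choose $q=q_n\to\infty$ and an $\mathcal O$-measurable set $J$ with $|J|\le\log n$ so that the following holds, with $\mathcal G=\sigma(\mathcal O,x_J)$. On a $\mathcal G$-measurable event of probability tending to one, both functions, regarded as functions of $x_{J^c}$, satisfy $\max_i\iota_i\le q^{-q}$.*

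*Proof.* Fix $q$ and $\mathcal O$. For either function $f$, let
$$
Q(J)=\sum_A2^{-|A\setminus J|}\|f_A\|_2^2\in[0,1].
$$
This is nondecreasing in $J$. If $\tilde f$ denotes the restriction obtained by fixing $x_J$, then for $J'\supset J$,
$$
Q(J')=E_{x_J}\sum_{A\subset J^c}2^{-|A\setminus J'|}\|\tilde f_A\|_2^2.
$$
Start with $J=\emptyset$. Suppose that, for a fraction greater than $1/q$ of the values of $x_J$, some coordinate has $\iota_i(\tilde f)>q^{-q}$. Add one such coordinate for each such value. At most $q^{|J|}$ coordinates are added, and the display shows that $Q$ increases by at least $q^{-q-1}$.

For the two functions together, this stops after at most $2q^{q+1}$ rounds. The final size of $J$ is thus bounded by a function of $q$ alone. Let $q_n\to\infty$ slowly enough. $\square$

**Lemma 3.** *Let $f:[q]^N\to[0,1]$, let $|b_A|\le1$, and let $H$ be a set of coordinates. For $i\in H$, let $a_i(\cdot)$ be a mean-zero function on $[q]$, which may depend on $x_{H^c}$. For $\lambda\in[-1,1]^H$, put*
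$$
F[\lambda]=\sum_{|A|\le d}b_Af_A(x)\prod_{i\in A\cap H}\lambda_i,\qquad T[\lambda]=\sum_{i\in H}\lambda_ia_i(x_i).
$$
*Let $\lambda$ and $\lambda'$ be independent of $x$ and have independent coordinates, with $E\lambda_i^2=E\lambda_i'^2$. If $\Psi$ has bounded third derivatives, then*
$$
|E\Psi(F[\lambda],T[\lambda])-E\Psi(F[\lambda'],T[\lambda'])|
\le C_\Psi\Big[d(2q)^{3d/2}\{2^d\max_i\iota_i(f)\}^{1/2}+\sum_{i\in H}E|a_i(x_i)|^3\Big].
$$

*Proof.* Take $\lambda$ and $\lambda'$ independent, and replace $\lambda_i$ by $\lambda_i'$ one index at a time. At index $i$, condition on everything except $x_i,\lambda_i,\lambda_i'$. Since $i\in H$, all the functions $a_j(\cdot)$ are then fixed.

The argument of $\Psi$ is a fixed point plus $\lambda_i$, or $\lambda_i'$, times the vector $(D_i,a_i(x_i))$, where $D_i$ collects the terms with $i\in A$. This vector has mean zero over $x_i$. The Taylor terms of order at most two therefore have equal expectations, and the replacement costs at most $C_\Psi\{E|D_i|^3+E|a_i(x_i)|^3\}$.

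Let $v_i=\sum_{A\ni i,|A|\le d}\|f_A\|_2^2$. Applying (F.1) with the multipliers fixed gives $E|D_i|^3\le(2q)^{3d/2}v_i^{3/2}$. Finally, $v_i\le2^d\iota_i(f)$ and $\sum_iv_i\le d$. $\square$

On the event of Lemma 2, the first term of this bound tends to zero for every fixed $d$.

### 6.2 The main inequality

**Lemma 4.** *Assume (A.1) and (A.2). If $f$ is one of the functions in Lemma 2, then*
$$
E(f\pi\mid\mathcal G)\ge\tfrac12\{E(f\mid\mathcal G)\}^2-o_P(1).
$$

*Proof.* Write $E'$ for expectation given $\mathcal G$, and put $\mu=E'f$. Hoeffding decompositions are taken in $x_{J^c}$. Fix $\varepsilon\in(0,1)$ and a smooth $h:\mathbb R\to[0,1]$ such that $h(t)+h(-t)=1$ and $h(t)=0$ for $t\ge\varepsilon$.

For either kind of split and fixed $d$, the membership indicators of any $d$ indices are within $o(1)$ of independent fair coins in total variation. We use this twice below.

*Step 1: centering on the array.* For $i\notin I$, define
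$$
a_i(l)=\sqrt{2/n}\,\Big\{\psi_I(O_i^{(l)})-q^{-1}\sum_{l'=1}^q\psi_I(O_i^{(l')})\Big\}.
$$
Let $H=I^c\setminus J$ and $T^0=\sum_{i\in H}a_i(x_i)$. Given $\mathcal G$ and $I$, each $a_i(\cdot)$ has mean zero on $[q]$ and depends on $x$ only through $x_I$.

The rows of $\mathcal O$ outside $I$ are independent of the training data. Hence (A.1) gives
$$
E\sum_{i\notin I}a_i(x_i)^2\le2,\qquad E\sum_{i\notin I}|a_i(x_i)|^3\le Cn^{-1/2}.\tag{6.2}
$$
For the same reason, the sum of the subtracted row means has second moment at most $2/q$. Bounding the terms in $J$ by Hölder's inequality, we get
$$
E|T_I-T^0|\le(2/q)^{1/2}+C(\log n)^{2/3}n^{-1/6}\to0.\tag{6.3}
$$
The Berry–Esseen theorem, applied given the training data, shows that $T_I$ is asymptotically standard normal. By (A.2) and (6.3),
$$
\limsup_nE\big|E'(f\pi)-E'\{fh(T^0)\}\big|\le\limsup_nP(|T_I|\le\varepsilon)\le\varepsilon.\tag{6.4}
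$$

*Step 2: reduction to low degree.* Choose, in this order, constants $r\in(0,1)$, $d_0$, $\rho\in(0,1)$ and $d\ge d_0$ such that
$$
2\|h'\|_\infty\sqrt{1-r}\le\varepsilon,\qquad \{(1+r^2)/2\}^{d_0}\le\varepsilon^2,\qquad 1-\rho^{d_0}\le\varepsilon,\qquad \rho^d\le\varepsilon.
$$
Put $F=\sum_{|A|\le d}\rho^{|A|}f_A$. Then $\|F\|_2\le1$ and $\|f-F\|_2\le1$. Also, $F$ is within $\varepsilon$ in $L_2$ of the $[0,1]$-valued function $U_\rho f$.

Let $U^H$ be the operator $U_r$ acting only on the coordinates in $H$. Resampling these coordinates leaves the functions $a_i(\cdot)$ unchanged. By (6.2), it changes $T^0$ by at most $4(1-r)$ in mean square. Hence
$$
E\{h(T^0)-U^Hh(T^0)\}^2\le\varepsilon^2.
$$
Next,
$$
E'\{U^H(f-F)\}^2=\sum_A\big(1-\rho^{|A|}1\{|A|\le d\}\big)^2\,E\big(r^{2|A\setminus I|}\big)\,\|f_A\|_2^2\le\varepsilon^2+o(1).
$$
Indeed, the first factor is at most $\varepsilon^2$ when $|A|\le d_0$. When $|A|>d_0$, passing to a subset of size $d_0$ bounds the second factor by $\varepsilon^2+o(1)$. Since $U^H$ is self-adjoint, the last two displays yield
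$$
\limsup_nE\big|E'\{(f-F)h(T^0)\}\big|\le2\varepsilon.\tag{6.5}
$$

*Step 3: reflection.* Let $e=(e_i)_{i\in H}$ be independent fair signs. Define $F[e]$ and $T[e]$ as in Lemma 3, with $b_A=\rho^{|A|}$. By orthogonality,
$$
E'(F[e]F[-e])=\sum_{|A|\le d}\rho^{2|A|}\|f_A\|_2^2\,E(-1)^{|A\setminus I|}=\mu^2+o(1).
$$
This is where the training fraction must be one half. The vectors $e$ and $-e$ have the same law, and $h(T[e])+h(T[-e])=1$. Therefore
$$
E'\{F[e]F[-e]h(T[e])\}=\mu^2/2+o(1).\tag{6.6}
$$

*Step 4: removing the signs.* Let $\chi(u)=\min\{1,\max(0,u)\}$. Each of the functions $\{u-\chi(u)\}^2$ and $\chi(u)h(t)$ is a uniform limit of functions with bounded third derivatives. Apply Lemma 3 given $(\mathcal G,I)$, with $\lambda=e$ and $\lambda'\equiv1$, and use (6.2). We obtain
$$
E'\{F[e]-\chi(F[e])\}^2\le\varepsilon^2+o_P(1),
$$
$$
E'\{\chi(F[e])h(T[e])\}=E'\{\chi(F)h(T^0)\}+o_P(1).
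$$
Since $E'F[e]^2\le1$, replacing both polynomial factors in (6.6) by their images under $\chi$ costs at most $2\varepsilon+o_P(1)$. Bounding $\chi(F[-e])$ by one then gives
$$
\mu^2/2\le E'\{\chi(F)h(T^0)\}+2\varepsilon+o_P(1)\le E'\{Fh(T^0)\}+3\varepsilon+o_P(1).
$$
Together with (6.4) and (6.5), this shows that
$$
\limsup_nE\{\mu^2/2-E'(f\pi)\}_+\le6\varepsilon.
$$
As $\varepsilon$ is arbitrary, the lemma follows. $\square$

**Proof of Theorem 2.** The infimum is nonpositive, as $f=0$ shows. Choose $f$ within $1/n$ of it, and apply Lemmas 2 and 4. Bounded convergence and Jensen's inequality give $E(f\pi)\ge(Ef)^2/2-o(1)$. This proves the first claim, and Lemma 1 gives (3.2).

If $B\to\infty$, then $N_B/B-\pi=o_P(1)$. For every $t>\gamma$, Lemma 1 then gives
$$
P(N_B\le k-1)\le P(\pi\le t)+o(1)\le2t+o(1).\qquad\square
$$

### 6.3 Efficiency and the adaptive interval

**Proof of Theorem 3.** Let $w_I=n^{-1/2}\sum_is_i\psi_0(O_i)$, where $s_i=-1$ on $I$ and $s_i=1$ otherwise. By (A.2),
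$$
\sqrt n(\hat\beta_I-\beta_0)/\sigma_0=z+w_I+o_P(1).\tag{6.7}
$$
The sign vectors of finitely many independent splits and the vector of ones have pairwise inner products $o_P(n)$. Lyapunov's theorem, applied given the splits, shows that $(z,w_{I_1},\dots,w_{I_B})$ is asymptotically standard normal. This proves (i), since $-G_0$ has a uniform rank among $-G_0,G_1,\dots,G_B$.

The case $B=2$ shows that $P(w_I\le t\mid O)$ has mean tending to $\Phi(t)$ and variance tending to zero. By monotonicity,
$$
\sup_t|P(w_I\le t\mid O)-\Phi(t)|=o_P(1).\tag{6.8}
$$
When $B\to\infty$, (6.7) and (6.8) imply that the empirical distribution function of $\sqrt n(\hat\beta_{I_b}-\beta_0)/\sigma_0-z$ converges to $\Phi$ in probability. So do its quantiles, which proves (ii). $\square$

**Proof of Theorem 4.** In (ii), Markov's inequality shows that the agreement criterion holds with probability tending to one. Theorem 3 then applies.

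For (i), let $\nu_S=P(S_I=S\mid O)$ and $\epsilon_n'=\epsilon_n+B^{-1/4}$. Define the events
$$
C_S=\{\nu_S\ge1-\epsilon_n'\},\qquad C=\bigcup_SC_S.
$$
The $C_S$ are disjoint for large $n$. The empirical model frequencies have total mean squared error at most $1/B$ as estimates of the $\nu_S$. Thus, up to an event of vanishing probability, the agreement criterion implies $C$.

Fix $\gamma\in(\alpha/2,1/2)$. Since $N_B/B-\pi=o_P(1)$, the probability that the lower endpoint exceeds $\beta_0$ is at most
$$
P\big[(C\cap\{\pi\le\gamma\})\cup\{\pi\le\gamma/2\}\big]+o(1).\tag{6.9}
$$
We show in three steps that this is at most $\gamma+o(1)$.

*Step 1: the splits can agree on only one model.* Let $O^\rho$ keep the observations in a random set $I'$, which contains each index independently with probability $\rho$, and resample the others. Define
$$
\phi_n(\rho)=P(O\in C,\ O^\rho\in C)-\sum_SP(O\in C_S,\ O^\rho\in C_S)\ge0.
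$$
By the Hoeffding decomposition, $\phi_n$ is a polynomial whose coefficients have absolute sum at most 2.

For fixed $\rho\in(1/2,1)$, we can couple $I$ and $I'$, independently of all observations, so that $P(I\subset I')\to1$. To do so, assign i.i.d. uniform labels to the indices, and let both sets consist of the indices with the smallest labels. The split is independent of $O$, and it is also independent of $O^\rho$.

When $I\subset I'$, the two samples select the same model. If they lie in different sets $C_S$, this model differs from the most frequent model of at least one of them. Hence $\phi_n(\rho)\le2\epsilon_n'+o(1)$.

The polynomials $\phi_n$ are uniformly bounded on the complex unit disc and tend to zero on $(1/2,1)$. Vitali's theorem gives $\phi_n(0)\to0$. But
$$
\phi_n(0)=P(C)^2-\sum_SP(C_S)^2\ge\{P(C)-\max_SP(C_S)\}^2.
$$
For a nonrandom maximizer $S^*$, it follows that
$$
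P(C\cap\{S_I\ne S^*\})\to0.\tag{6.10}
$$

*Step 2: an enlargement of $C$ that is $\mathcal G$-measurable.* Apply Lemma 2 to $f=1_C$ and to $1\{\pi\le\gamma/2\}$. We claim that there is an event $D\in\mathcal G$ with
$$
P(C\setminus D)\to0,\qquad P(D\cap\{S_I\ne S^*\})\to0.\tag{6.11}
$$
The argument follows the proof of the "it ain't over till it's over" theorem of Mossel et al. (2010).

Use the coupling of Step 1 with $\rho=2/3$, and let
$$
\zeta=P(C\mid\mathcal G,I,I',x_{I'})=\sum_{A\subset I'\setminus J}f_A.
$$
Put $\zeta'=U_{\sqrt{2/3}}f$. Discarding the terms with $|A|>d$ changes either variable by at most $(2/3)^d$ in conditional mean square. Apply Lemma 3 given $\mathcal G$, with $H=J^c$, $b_A=1$, $a_i=0$, $\lambda_i=1\{i\in I'\}$ and $\lambda_i'=\sqrt{2/3}$. Letting $n\to\infty$ and then $d\to\infty$ gives
$$
E\{\Psi(\zeta)\mid\mathcal G\}-E\{\Psi(\zeta')\mid\mathcal G\}=o_P(1)\tag{6.12}
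$$
for every smooth $\Psi$ with bounded derivatives.

For $\delta\in(0,1)$, let $D_\delta=\{P(C\mid\mathcal G)\ge\delta\}$, so that $P(C\setminus D_\delta)\le\delta$. Take $\kappa$ from (F.2) for the correlation $\sqrt{2/3}$. On $D_\delta$ we must have $P(\zeta'\le\delta^\kappa/2\mid\mathcal G)<\delta$. Otherwise (F.2) would give
$$
\delta^\kappa\le E[\zeta'1\{\zeta'\le\delta^\kappa/2\}\mid\mathcal G]\le\delta^\kappa/2.
$$
By (6.12), $P(D_\delta\cap\{\zeta\le\delta^\kappa/4\})\le\delta+o(1)$.

On $\{I\subset I'\}$, the model $S_I$ is determined by the variables conditioned on in $\zeta$. Therefore
$$
P(D_\delta\cap\{S_I\ne S^*\})\le\delta+4\delta^{-\kappa}P(C\cap\{S_I\ne S^*\})+o(1)=\delta+o(1),
$$
by (6.10). Letting $\delta=\delta_n\to0$ slowly enough proves (6.11).

*Step 3: the error probability on $D$ and on $D^c$.* Define $z$ and $w_I$ with $\psi_0=\psi_{S^*}$. Whenever $S_I=S^*$, we have $T_I=(z+w_I)/\sqrt2$. The proof of (6.8) uses only the moment bounds on $\psi_0$. Hence (A.2), (6.8) and (6.11) give
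$$
1_D\{\pi-\Phi(-z)\}=o_P(1).
$$
As in (6.3), $z$ differs by $o_P(1)$ from
$$
n^{-1/2}\sum_{i\notin J}\Big\{\psi_0(O_i^{(x_i)})-q^{-1}\sum_l\psi_0(O_i^{(l)})\Big\}.
$$
Given $\mathcal G$, the summands are independent and centered, and their third absolute moments sum to $o_P(1)$. Their variances sum to $1+o_P(1)$. Indeed, the $n$ within-row variances are i.i.d. with mean $1-1/q$ and bounded moments of order $3/2$, and the rows in $J$ are negligible by Hölder's inequality. Thus $z$ is asymptotically standard normal given $\mathcal G$, and
$$
P(D\cap\{\pi\le\gamma\})\le\gamma P(D)+o(1).
$$

Let $\mu=P(\pi\le\gamma/2\mid\mathcal G)$. Lemma 4 gives $\mu^2/2\le\gamma\mu/2+o_P(1)$, so $\mu\le\gamma+o_P(1)$. Hence
$$
P(D^c\cap\{\pi\le\gamma/2\})\le\gamma P(D^c)+o(1).
$$
By (6.11), the sum of these two probabilities bounds (6.9), up to $o(1)$. Letting $\gamma\downarrow\alpha/2$, and treating the upper endpoint in the same way, proves (i). $\square$

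### 6.4 Proofs for the Cox model

**Proof of Theorem 5.** Fix a nonrandom $S\supset S_0$ with $|S|\le m$, and a sample of size $n'\in[n/3,n]$. We suppress $S$ in the notation. All bounds below are uniform in $S$ and $n'$.

Let $\ell$ be the negative log partial likelihood divided by $n'$, and let $\mathbb P$ denote the sample mean. Write $\mathbb P_tg=\mathbb P\{Y(t)e^{\theta_0^{\mathrm T}V}g\}$ and $\bar M=\sum_iM_i$. The event $\Omega=\{\mathbb PY(\tau)\ge1/(2K)\}$ has probability tending to one, and on it $\inf_t\mathbb P_t1$ is bounded away from zero.

*Step 1: score and Hessian.* For unit vectors $u,u'$, let $W=u^{\mathrm T}\{V-\bar v(t)\}$ and $W'=u'^{\mathrm T}\{V-\bar v(t)\}$. These have bounded fourth moments. Since $\mathbb P_tW$ is a centered i.i.d. average, $E(\mathbb P_tW)^4\le Cn^{-2}$. The martingale representation of the score (Andersen and Gill, 1982) gives
$$
-u^{\mathrm T}\dot\ell(\theta_0)=\mathbb P(u^{\mathrm T}\xi)-\frac1{n'}\int_0^\tau\frac{\mathbb P_tW}{\mathbb P_t1}\,d\bar M=\mathbb P(u^{\mathrm T}\xi)+O_P(n^{-1}),\tag{6.13}
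$$
because the integral term has predictable variation $O_P(n^{-2})$. Each coordinate of the score has variance $O(1/n)$, so $\|\dot\ell(\theta_0)\|_2=O_P(\sqrt{m/n})$.

Let $\Gamma(t)$ be the weighted covariance of $W$ and $W'$ in the risk set. Then
$$
u^{\mathrm T}\ddot\ell(\theta_0)u'=\int_0^\tau\Big\{\mathbb P_t(WW')-\frac{\mathbb P_tW\,\mathbb P_tW'}{\mathbb P_t1}\Big\}d\Lambda_0+\frac1{n'}\int_0^\tau\Gamma\,d\bar M.
$$
The integral of $\mathbb P_t(WW')$ has mean $u^{\mathrm T}\Sigma u'$ and variance $O(1/n)$. On $\Omega$, the ratio term has $L_2$ norm $O(1/n)$. The martingale term has variance $O(1/n)$, since $\Gamma^2\,\mathbb P_t1\le(\mathbb P_tW^4\,\mathbb P_tW'^4)^{1/2}$. Thus
$$
E\big[1_\Omega\{u^{\mathrm T}(\ddot\ell(\theta_0)-\Sigma)u'\}^2\big]\le C/n.
$$
Let $v$ be the first column of $\Sigma^{-1}$, so that $\|v\|_2\le K$. Summing over coordinate vectors gives
$$
\|\ddot\ell(\theta_0)-\Sigma\|_F=O_P(m/\sqrt n),\qquad \|\{\ddot\ell(\theta_0)-\Sigma\}v\|_2=O_P(\sqrt{m/n}).\tag{6.14}
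$$

*Step 2: linear expansion.* Lemma 3.2 of Huang et al. (2013) gives $\ddot\ell(\theta_0+h)\succeq e^{-4K\|h\|_1}\ddot\ell(\theta_0)$. If $\|h\|_2=O(\sqrt{m/n})$, then $\|h\|_1=o(1)$. By convexity, (C.3) and (6.14), the minimizer $\theta_0+\hat h$ therefore exists with probability tending to one, and $\|\hat h\|_2=O_P(\sqrt{m/n})$.

The third derivative of $\ell$ is an average, over failure times, of third central moments in the risk set. On $\Omega$, within $\ell_1$-distance one of $\theta_0$, all risk-set weights are at most $C/n'$. The derivative in the directions $(v,h,h)$ is then bounded in absolute value by
$$
C\big[\mathbb P\{|v^{\mathrm T}V|(h^{\mathrm T}V)^2\}+\mathbb P|v^{\mathrm T}V|\ \mathbb P(h^{\mathrm T}V)^2\big].
$$
This is $O_P(1)\|h\|_2^2$ uniformly in $h$. Indeed, the matrices $\mathbb P(|v^{\mathrm T}V|VV^{\mathrm T})$ and $\mathbb P(VV^{\mathrm T})$ are within $O_P(m/\sqrt n)$ of their means in Frobenius norm, and those means have bounded operator norm by (C.3).

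Expanding $v^{\mathrm T}\dot\ell(\theta_0+\hat h)=0$ and using (6.13) and (6.14), we obtain
$$
\hat\beta-\beta_0=\mathbb P(v^{\mathrm T}\xi)+O_P(m/n)=\mathbb P(v^{\mathrm T}\xi)+o_P(n^{-1/2}).\tag{6.15}
$$

*Step 3: conclusion.* Put $\sigma_S^2=(\Sigma_S^{-1})_{11}$ and $\psi_S=v^{\mathrm T}\xi_S/\sigma_S$. The number $\sigma_S$ is bounded away from zero and infinity. Also $|v^{\mathrm T}\xi_S|\le C(1+|v^{\mathrm T}V_S|)$, so $\psi_S$ has a bounded third moment. For a model that omits part of $S_0$ or has more than $m$ variables, use the pair belonging to $S_0$.

Conditioning on the training data, (C.4) and (6.15) verify (A.1) and (A.2), with a different constant $K$. Theorems 2 and 4 give the coverage statements. The length statement follows from Markov's inequality: either endpoint is farther than $t$ from $\beta_0$ with probability at most $C_{\alpha}P(|\hat\beta_I-\beta_0|>t)$, where $C_\alpha=4/\alpha$ for $\mathrm{CI}^2$ and $\mathrm{CI}^3$, and $C_\alpha=B$ for $\mathrm{CI}^1$. Finally, (6.15) with $S=S_0$ and $n'=n$ identifies the center in Theorem 4(ii) with $\hat\beta^{\rm or}$. $\square$

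**Proof of Proposition 1.** Let $X,R_1,\dots,R_L$ be independent fair signs, and put $Z_j=X+R_j$. Take $\theta_0=0$, $\Lambda_0(t)=t$, and censoring only at $\tau=1$. Among the $L$ models with covariates $(X,Z_j)$, select the one with the largest absolute training estimate of $\beta_0$. Conditions (C.1)–(C.4) hold with $m=2$.

In model $j$, the influence function is proportional to $(X-R_j)M(\tau)$. All models have the same asymptotic variance, and the pairwise correlations are $1/2$. As in the proof of Theorem 3, the standardized estimates on the two halves are $(z\pm w)/\sqrt2+o_P(1)$. Here $z,w\in\mathbb R^L$ converge to independent centered Gaussian vectors with this correlation matrix, and $z$ depends only on the data.

For $\Delta>0$, consider the disjoint events
$$
E_j=\Big\{|z_j|>c_{\alpha/2},\ \ |z_j|>\max_{l\ne j}|z_l|+2\Delta\Big\}.
$$
On $E_j\cap\{\|w\|_\infty<\Delta\}$, apart from an event of vanishing probability, both halves select model $j$ and $T_I^w=z_j+o_P(1)$ is significant. Applying Markov's inequality to the proportion of nonsignificant splits gives
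$$
\liminf_nR_n(\alpha)\ge\{1-2P(\|w\|_\infty\ge\Delta)\}\sum_{j=1}^LP(E_j),
$$
where the probabilities on the right refer to the Gaussian limit. Given $z_j$, each other coordinate is $N(z_j/2,3/4)$. Hence $P(E_j)/\alpha\to1$ as $\alpha\downarrow0$. Letting $\Delta\to\infty$ completes the proof. $\square$
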